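# Power-of-Two Lot Sizing for General Multi-stage Production Systems with Finite Production Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lot sizing in an arbitrary acyclic production-distribution network with constant demand, no lead times or shortages, positive setup and echelon holding costs, and finite production rates. Call a stage a bottleneck if it cannot keep up when all of its customers run at once, and let $L$ be the largest number of bottlenecks on a path. The known power-of-two guarantee for finite rates covers assembly systems with $L=0$. For every network, we compute in polynomial time a power-of-two policy, whose lot sizes may vary, that costs at most $1.25\sqrt{2L+1}$ times the optimum over all policies. When utilizations are bounded below by a positive constant, we obtain the factor $O((L+1)^{1/4})$. Policies with equal reorder intervals or equal lot sizes cannot guarantee a smaller order, so they have no constant guarantee.

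## 1 Introduction

Let $G=(V,A)$ be a directed acyclic graph of $N$ stages. An arc $n\to m$ means that each unit made at $m$ consumes $\beta_{nm}>0$ units from $n$. Stage $n$ has a constant external demand rate $d_n\ge0$ and a total demand rate $D_n=d_n+\sum_m\beta_{nm}D_m>0$. At any time it is either off or producing at a finite rate $P_n>D_n$. Its *utilization* is $\rho_n=D_n/P_n$. Material moves continuously and without delay.

Put $s_n=1/\rho_n-1$ and $p_{nm}=\beta_{nm}D_m/D_n$. For any vector $x$, write $\bar x_n=\sum_m p_{nm}x_m$. If $D_nY_n(t)$ is the echelon stock of $n$ at time $t$, then its on-hand stock is $D_n(Y_n(t)-\bar Y_n(t))$. Let $K_n>0$ be the cost of starting a run, and let $h_n>0$ be $D_n$ times the echelon holding cost rate. The lot-sizing problem is

$$
\begin{aligned}
(P)\quad \inf\quad&\limsup_{H\to\infty}\frac1H\sum_{n\in V}\Big(K_n\cdot\#\{\text{runs of }n\text{ in }[0,H]\}+h_n\int_0^HY_n(t)\,dt\Big)\\
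\text{s.t.}\quad&Y_n(t)\ge\bar Y_n(t)\quad\forall\,n,t \qquad (1.1)\\
&Y_n\text{ is continuous, with slope }s_n\text{ when }n\text{ is on and }-1\text{ when it is off.}\qquad(1.2)
\end{aligned}
$$

Initial stocks may be chosen freely. We denote the value of (P) by OPT. Statements about running time assume rational data.

A stage uses *equal intervals* if its runs start only at epochs spaced $\tau_n$ apart and it pays for a setup at every epoch. Its lot sizes may vary. It uses *equal lots* if all of its runs have the same length. In a *power-of-two policy*, every stage uses equal intervals, its epochs are the multiples of $\tau_n$, and all ratios $\tau_n/\tau_m$ are powers of two.

For instantaneous production, Maxwell and Muckstadt (1985) and Roundy (1986) round a continuous relaxation to a power-of-two policy, and Roundy's policy is 98% effective on every network. Huh (2002) solves the order-constrained relaxation in the time of one push-relabel computation. For finite rates, Atkins et al. (1992) prove 98% effectiveness, and Roundy and Sun (1994) give a faster algorithm. Both of these papers require an assembly network in which rates do not increase along the flow of material. We know of no corresponding guarantee for general networks.

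In this paper, we remove both requirements. Call $n$ a *bottleneck* if
$$P_n<d_n+\sum_m\beta_{nm}P_m,\qquad\text{or equivalently}\qquad s_n<\bar s_n .$$
Let $L$ be the largest number of bottlenecks on a directed path. The systems of Atkins et al. have $L=0$.

Section 2 gives a polynomial-time power-of-two policy of cost at most $1.25\sqrt{2L+1}\cdot\mathrm{OPT}$. Thus every network without bottlenecks can be solved to within 25%. Section 3 improves the order to $(L+1)^{1/4}$ under Assumption 1.1 below. Section 4 shows that this order cannot be improved by equal intervals or equal lots, even in a distribution tree with all utilizations at least $1/2$. For each fixed $\rho_*\le1/2$, the worst-case ratio of the best power-of-two policy is therefore $\Theta((L+1)^{1/4})$.

We do not claim that our constants are best possible, and we do not improve the 98% bound where it applies. Whether an unrestricted policy within a constant factor of OPT can be found in polynomial time is left open.

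Our first relaxation extends the path holding costs of Atkins et al. (1992), and we round it with a random offset as in Teo and Bertsimas (2001). The lower bound in Section 3 adapts the Riesz products of harmonic analysis (Zygmund (1959)). That unequal shipments help below a slow supplier is known for two stages (Hill (1999)); Section 4 compounds this effect over many stages. The following assumption is used only in Section 3.

**Assumption 1.1.** *Every utilization $\rho_n$ is at least a given constant $\rho_*>0$.*

## 2 Relaxation and Rounding

We add a terminal node $0$ for external demand, with $p_{n0}=d_n/D_n$, $\rho_0=1$ and $s_0=Y_0=0$. A *route* from $u$ is the Markov chain that starts at $u$, moves according to $p$, and ends at $0$. If it is stopped at $m$ by a rule that does not look ahead, then every vector $x$ with $x_0=0$ satisfies
$$x_u-E\,x_m=E\sum_{k\text{ before }m}(x_k-\bar x_k).\qquad(2.1)$$
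Let $\hat h_n=\sum_u h_u\Pr(\text{the route from }u\text{ visits }n)$.

**Lemma 2.1.** *OPT is the infimum of the costs of periodic policies.*

*Proof.* Take a policy of finite cost and $\zeta>0$. Since $h>0$ and $Y\ge0$, there are times $t_1<t_2<\cdots$ tending to infinity with $|Y_n(t_j)-Y_n(t_1)|\le\zeta$ for all $n$ and $j$. Take $j$ large. On $[t_1,t_j]$, reverse the status of each stage during an initial part of its on-time or off-time, so that its stock returns to $Y_n(t_1)$. This adds a bounded number of runs and changes $Y_n$ by at most $\zeta$. To restore (1.1), add to $Y_n$ the constant $2\zeta$ times the number of stages on a longest path from $n$. Repeating the segment gives a periodic policy whose extra cost is at most $O(\zeta)$ as $j\to\infty$. □

For a periodic policy, let $y_n$ be the time average of $Y_n$, and let $T_n$ be the period divided by the number of runs of $n$ in a period. The policy costs $\sum_n(K_n/T_n+h_ny_n)$.

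A *short route* behaves like a route, except that it goes directly to $0$ from a bottleneck. Denote its transition probabilities by $p^\circ$. With sums that include $m=0$, we have $Y_n\ge\sum_mp^\circ_{nm}Y_m$ and $1/\rho_n\ge\sum_mp^\circ_{nm}/\rho_m$. By Jensen's inequality, $\kappa_n=\sum_mp^\circ_{nm}\rho_m-\rho_n$ is nonnegative.

For $S\subseteq V$, let $\varphi_n(S)=E[1-\rho_m]$, where $m$ is the first node of $S\cup\{0\}$ on the short route $n=n_1,n_2,\ldots$. Define
$$\Lambda_n(T)=\int_0^\infty\varphi_n(\{m:T_m>x\})\,dx=E\sum_j\kappa_{n_j}\max_{i\le j}T_{n_i}.$$
The two expressions agree because $1-\rho_m$ is the expected sum of $\kappa$ along the short route from $m$. The first can be evaluated by sorting and backward recursion. The second shows that $\Lambda_n$ is convex and positively homogeneous.

**Lemma 2.2.** *Every periodic policy satisfies $y_u\ge\Lambda_u(T)/2$ for all $u\in V$.*

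*Proof.* Stop the short route from $u$ at the first later node $m$ with $T_m\ge T_u$ or $m=0$. Then $X=Y_u-E\,Y_m\ge0$ and $E[1/\rho_m]\le1/\rho_u$. With $\Lambda_0=0$, the definition of $\Lambda$ gives $\Lambda_u-E\Lambda_m=T_u(E\rho_m-\rho_u)$. By induction from the downstream end, it suffices to show that the time average of $X$ is at least half of this quantity.

Let $H$ be the period. The starts of $u$ divide a period into $H/T_u$ intervals. Suppose that in the $c$-th interval, $u$ is on for time $e_c$ and $m$ is on for time $f_c$, where node $0$ is always on. Then $\sum e_c=\rho_uH$ and $\sum f_c=\rho_mH$.

On the $c$-th interval, let $\psi(t)$ be $e_c$ minus the time since the interval began. The function $\psi$ has slope $-1$ and upward jumps. Since $X\ge0$, integration by parts over a period gives $\int X\ge\int\psi X'$. The integral of $\psi$ over the on-time of $m$ in interval $c$ is at most $e_cf_c-f_c^2/2$. Since $Y_n'+1$ equals $1/\rho_n$ when $n$ is on and $0$ otherwise,
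$$
\begin{aligned}
2\int X&\ge\Big(\frac1{\rho_u}-E\frac1{\rho_m}\Big)\sum_ce_c^2+E\,\frac{\sum_c(f_c-e_c)^2}{\rho_m}\\
&\ge HT_u\Big[\Big(\frac1{\rho_u}-E\frac1{\rho_m}\Big)\rho_u^2+E\frac{(\rho_m-\rho_u)^2}{\rho_m}\Big]=HT_u(E\rho_m-\rho_u).
\end{aligned}
$$
The second inequality is Cauchy–Schwarz. □

Let $w_m=h_m+2\sum_{n\text{ a bottleneck}}\hat h_np_{nm}$, and consider the convex program
$$(RP)\qquad\min_{T>0}\ \sum_{n\in V}K_n/T_n+\tfrac12w_n\Lambda_n(T).$$
On a route from $u$, let $m_j$ be the node following the $j$-th bottleneck, or $0$ if there is none. By (2.1), $E\,y_{m_j}\le y_u$, so $\sum w_ny_n\le(2L+1)\sum h_ny_n$. Evaluating (RP) at $T/\sqrt{2L+1}$ and using Lemmas 2.1 and 2.2, we obtain
$$\text{value of }(RP)\le\sqrt{2L+1}\cdot\mathrm{OPT}.\qquad(2.2)$$

We now build a policy. Let the intervals $\tau_n$ belong to a grid $\Gamma=\{4^{j+U}:j\in\mathbb Z\}$. For $\sigma\in\Gamma\cup\{0\}$, put
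$$Q_n(\sigma)=\sum_{x\in\Gamma,\ x>\sigma}x\,\varphi_n(\{m:\tau_m\ge x\}).$$
A *cell* of length $\tau$ is an interval between consecutive multiples of $\tau$.

**Lemma 2.3.** *There is a power-of-two policy with intervals $\tau_n$ and holding cost at most $\frac12\sum_nw_nQ_n(0)$.*

*Proof.* Work from the downstream end. Given $W=\sum_mp^\circ_{nm}Y^\circ_m$, define on each cell $[t_0,t_1]$ of length $\tau_n$
$$Y_n^\circ(t)=\min\{W(t_0)+s_n(t-t_0),\ W(t_1)+t_1-t\}.$$
The slopes of $W$ lie in $[-1,s_n]$. Hence $Y^\circ_n\ge W$, with equality at the ends of each cell. The function $Y_n^\circ$ is periodic, satisfies (1.2), and starts runs only at multiples of $\tau_n$.

We claim that on the multiples of $\sigma$ (on all times if $\sigma=0$), $Y^\circ_n$ has maximum at most $Q_n(\sigma)$ and average at most $Q_n(\sigma)/2$. If $\sigma\ge\tau_n$, this follows by induction, because $Y_n^\circ=W$ at these times and $Q_n(\sigma)=\sum_mp^\circ_{nm}Q_m(\sigma)$. If $\sigma<\tau_n$, then
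$$Q_n(\sigma)\ge(1-\rho_n)\tau_n+\sum_mp^\circ_{nm}Q_m(\tau_n).$$

Averaging the two terms of the minimum with weights $\rho_n$ and $1-\rho_n$ gives
$$Y_n^\circ(t)\le\rho_nW(t_0)+(1-\rho_n)W(t_1)+(1-\rho_n)\tau_n,$$
which proves the bound on the maximum.

For the average, let $q=\tau_n+W(t_1)-W(t_0)$. On the cell, $Y^\circ_n$ exceeds its chord by a triangle of height $q(1-\rho_nq/\tau_n)$. This height is concave in $q$, and $q$ averages $\tau_n$ over the cells. So the time average of $Y_n^\circ$ exceeds the average of $W$ on the multiples of $\tau_n$ by at most $(1-\rho_n)\tau_n/2$. Since $Y_n^\circ$ is concave on each cell, its average on a finer grid is at most its time average. The claim follows.

Finally, set $Y_n=Y^\circ_n+c_n$, where $c_n=\bar c_n+\sum_mp_{nm}Q_m(0)$ if $n$ is a bottleneck and $c_n=\bar c_n$ otherwise. The bound on the maximum gives (1.1). The holding cost is at most $\sum h_n(Q_n(0)/2+c_n)=\frac12\sum w_nQ_n(0)$. □

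**Theorem 2.4.** *For every instance of (P), a power-of-two policy of cost at most $1.25\sqrt{2L+1}\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Since $\Lambda_n(T)\ge(1-\rho_n)T_n$, the objective value at $T=(1,\ldots,1)$ confines the optimum of (RP) to a positive box whose bounds have polynomial bit length. The ellipsoid method (Grötschel et al. (1988)) finds a solution $T$ within a factor $1+10^{-4}$ of the optimum.

Take $U$ uniform on $[0,1)$, and let $\tau_n$ be the largest point of $\Gamma$ not exceeding $\sqrt3\,T_n$. Integrating over $U$ gives
$$E\,\frac1{\tau_n}=\frac{\sqrt3}{\ln4}\cdot\frac1{T_n},\qquad E\,Q_n(0)=\frac{\sqrt3}{\ln4}\,\Lambda_n(T),$$
and $\sqrt3/\ln4<1.2495$.

As $U$ varies, at most $N+1$ patterns of ratios $\tau_n/\tau_m$ occur. For each pattern, the setup cost plus the bound of Lemma 2.3 has the form $\alpha/x+\alpha'x$ in a common scale $x$. We minimize each within a factor $1+10^{-4}$ and keep the best. The result follows from (2.2). □

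## 3 Synchronization across Bottlenecks

The policy of Section 2 discards all coordination at each bottleneck. In this section, a bottleneck follows as much of its customers' schedule as its rate permits. It is convenient to allow stocks to drop instantaneously.

**Lemma 3.1.** *Suppose that $Z_n\ge\bar Z_n$ for all $n$. Suppose also that each $Z_n$ is right-continuous and has slope $s_n$, apart from downward jumps, finitely many in each bounded interval. Then*
$$Y_n(t)=\inf_{t'\ge t}\,\{Z_n(t')+t'-t\}$$
*is a feasible policy with $Y_n\le Z_n$. Its runs start only at time $0$ or at jumps of $Z_n$.*

*Proof.* For $t'\ge t$, we have $Z_n(t')+t'-t\ge\sum_{m\in V}p_{nm}(Z_m(t')+t'-t)\ge\bar Y_n(t)$, which gives (1.1). Between consecutive jumps $t_0$ and $t_1$, we have $Y_n(t)=\min\{Z_n(t),\,Y_n(t_1)+t_1-t\}$. Thus $n$ is on during an initial part of this interval and off afterward. Because the jump at $t_1$ is downward, $Y_n$ is continuous there. □

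For $S\subseteq V$, define from the downstream end
$$a_n^S=\begin{cases}s_n&\text{if }n\in S\\ \min\{s_n,\bar a^S_n\}&\text{otherwise,}\end{cases}\qquad r_n^S=(a_n^S-\bar a_n^S)^+,\qquad R_n^S=r_n^S+\bar R_n^S .$$
Let $C(S)=\sum_nh_nR^S_n=\sum_n\hat h_nr_n^S$. Informally, $S$ consists of the stages that may not restart within a cell. Then $a_n^S$ is the rate at which the stock of $n$ grows across the cell, and $r^S_n$ is the part of this growth that its customers do not absorb.

Let each $\tau_n$ be an integer power of two, and put $S_l=\{n:\tau_n\ge2^l\}$ for $l\in\mathbb Z$. We abbreviate the superscript $S_l$ to $l$. Note that $a_n^l$ is nonincreasing in $l$. Define
$$\Phi(\tau)=\sum_nK_n/\tau_n+\sum_l2^{l-1}C(S_l).$$

**Lemma 3.2.** *There is a power-of-two policy with intervals $\tau_n$ and cost at most $\Phi(\tau)$.*

*Proof.* Let $b_l(t)$ be $1$ if $t\bmod 2^l<2^{l-1}$, and $0$ otherwise. Set
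$$Z_n(t)=\sum_l2^{l-1}\big(R_n^l-a_n^l\,b_l(t)\big).$$
Since $r^l_n\ge0$ and $r_n^l\ge a_n^l-\bar a_n^l$, the inequality $Z_n\ge\bar Z_n$ holds term by term. Up to an additive constant,
$$Z_n(t)=\sum_l(a_n^l-a_n^{l+1})(t\bmod2^l).$$
The coefficients are nonnegative, sum to $s_n$, and vanish when $2^l<\tau_n$. Lemma 3.1 therefore applies, and $Z_n\le\sum_l2^{l-1}R_n^l$ bounds the holding cost. □

The next lemma is the main step. It charges each unit of on-hand stock to as many as $L+1$ stages, but loses only a factor of order $\sqrt{L+1}$.

**Lemma 3.3.** *Suppose Assumption 1.1 holds. Given a periodic policy, let $\tau_n$ be the power of two in $(\rho_nT_n/10,\ \rho_nT_n/5]$. Then, for every $n$,*
$$\sum_l2^{l-1}R_n^l\le64\,\rho_*^{-3/2}\sqrt{L+1}\;y_n .$$

*Proof.* Write $l(u)=\log_2\tau_u$ and $\delta_u=r_u^{l(u)}$. Call $m$ *full at $l$* if $a_m^l=s_m$; node $0$ is always full. On a route from $n$, the *span* of $u$ consists of $u$ and the stages after it, up to but excluding the first later node that is full at $l(u)$.

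A stage $k$ is full at $l(k)$, and fullness at $l$ implies fullness at all smaller indices. Therefore
$$k\in\mathrm{span}(u),\ k\ne u\quad\Longrightarrow\quad l(k)<l(u)\ \text{ and }\ \mathrm{span}(k)\subseteq\mathrm{span}(u).\qquad(3.1)$$

Let $I_k=Y_k-\bar Y_k\ge0$, and let $X_u(t)$ be the expected sum of $I_k(t)$ over the span of $u$, for a route started at $u$. If $m$ is the node that ends the span, then $X_u=Y_u-E\,Y_m$ by (2.1). A stage that is not full at $l(u)$ has $a^{l(u)}_k=\bar a^{l(u)}_k$, so $E\,s_m=\bar a_u^{l(u)}$. Hence, if $\delta_u>0$,
$$X_u'(t)\ge\delta_u\quad\text{for almost every }t\text{ at which }u\text{ is on.}\qquad(3.2)$$

*Marking.* Cut the route after each bottleneck, which gives at most $L+1$ pieces. Mark the first stage of each piece. After marking $u$, mark the first stage of its piece that lies beyond its span, if there is one. Whether a stage is marked depends only on the route up to that stage. The marked stages of one piece have disjoint spans.

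For marked $u$, let $J(u)$ be the intersection of its span with its piece. These sets partition the stages of the route. We claim that, given the route up to $u$,
$$E\sum_{k\in J(u)}r_k^l\le\begin{cases}\delta_u&\text{if }l\le l(u)\\0&\text{otherwise.}\end{cases}\qquad(3.3)$$
If $l>l(u)$, then no stage of $J(u)$ lies in $S_l$, by (3.1), and the sum is zero.

Now let $l\le l(u)$ and $\Delta_k=a_k^l-a_k^{l(u)}\ge0$. Sum $r^l$ along a route from $k$, stopping just before a node that is full at $l(u)$ or just after a bottleneck. We show by induction that the expected sum is at most $\Delta_k$. This is clear if $k$ is full at $l(u)$. Otherwise $a_k^{l(u)}=\bar a_k^{l(u)}\le\bar a_k^l$, so $r_k^l\le\Delta_k$, which settles the case of a bottleneck. If $k$ is not a bottleneck, then $a_k^l=\bar a_k^l+r_k^l$, so $\Delta_k=r_k^l+\bar\Delta_k$, and the induction is complete.

If $u$ is not a bottleneck, the left side of (3.3) is therefore at most $(s_u-\bar a^l_u)+\bar\Delta_u=\delta_u$. If $u$ is a bottleneck, then $J(u)=\{u\}$ and $r_u^l\le\delta_u$. This proves (3.3). Summing over $l$ gives
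$$\sum_l2^{l-1}R_n^l\le E\sum_{u\text{ marked}}\tau_u\delta_u.\qquad(3.4)$$

*Weighting.* Let $O_u$ be the union of the cells of length $\tau_u$ during which $u$ is on throughout. If $\delta_u>0$, let $\chi_u$ be $-1$ on the first half and $+1$ on the second half of each such cell, and $0$ elsewhere. If $\delta_u=0$, let $\chi_u=0$. Put $\varepsilon=\frac14\sqrt{\rho_*/(L+1)}$. For marked $u$, define
$$v_u(t)=\prod_{u'}\big(1-\varepsilon\chi_{u'}(t)\big)>0,$$
where $u'$ ranges over the marked stages other than $u$ whose spans contain $u$. This function depends only on the route up to $u$.

Fix a stage $k$ on the route, and let $u$ range over the marked stages whose spans contain $k$. By (3.1), these spans are nested, so the following sum telescopes:
$$\varepsilon\sum_u\chi_uv_u=1-\prod_u(1-\varepsilon\chi_u)\le1 .$$
Multiply by $I_k(t)$, sum over $k$, and take expectations. By (2.1) and the Markov property,
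$$Y_n(t)\ge\varepsilon\,E\sum_{u\text{ marked}}\chi_u(t)\,v_u(t)\,X_u(t).\qquad(3.5)$$

*Averaging.* Let $\langle\cdot\rangle$ denote the average over $[0,H]$, where $H$ is a large multiple of every $\tau_u$. Each run of $u$ has at most $2\tau_u$ of its length outside $O_u$. Thus, for large $H$,
$$\gamma_u:=\langle1_{O_u}\rangle\ge\rho_u-2\tau_u/T_u-o(1)\ge\rho_*/2 .$$

The product $v_u$ has at most $L$ factors. By (3.1), their cell lengths are distinct and at least $2\tau_u$. On each cell of the finest factor, the other factors are constant. Integrating the factors one at a time, finest first, gives $\langle v_u\rangle=1$ and $\langle v_u^2\rangle\le(1+\varepsilon^2)^L$. Therefore
$$\langle(v_u-1)^2\rangle\le e^{\rho_*/16}-1\le\rho_*/8\le\gamma_u/4.$$
By Cauchy–Schwarz, $\langle v_u1_{O_u}\rangle\ge\gamma_u/2\ge\rho_*/4$.

On each cell of $O_u$, the function $v_u$ is constant, and (3.2) shows that $\chi_uX_u$ has average at least $\tau_u\delta_u/4$. Averaging (3.5) and letting $H\to\infty$, we get
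$$y_n\ge\frac{\varepsilon\rho_*}{16}\,E\sum_{u\text{ marked}}\tau_u\delta_u .$$
Together with (3.4), this proves the lemma. □

**Lemma 3.4.** *Intervals that minimize $\Phi$ within a factor of $4$ can be computed in polynomial time.*

*Proof.* We first show that
$$C(S)\le\sum_n\hat h_n(a'_n-\bar a'_n)^+\quad\text{whenever }a'\le s\text{ and }a'=s\text{ on }S.\qquad(3.6)$$
Define $R'_n=(a'_n-\bar a'_n)^++\bar R'_n$. It suffices to prove $R'_n-R^S_n\ge(a'_n-a^S_n)^+$. If this holds downstream of $n$, then
$$R'_n-\bar R^S_n\ge(a'_n-\bar a'_n)^++(\bar a'_n-\bar a^S_n)^+\ge(a'_n-\bar a_n^S)^+=r_n^S+(a'_n-a_n^S)^+ ,$$
where the equality holds both for $n\in S$ and for $n\notin S$. This proves (3.6). In particular, $C$ is nondecreasing in $S$.

Next, observe that $\Phi(\tau)=\sum_l\Phi_l(S_l)$, where
$$\Phi_l(S)=2^{-l}\sum_{n\notin S}K_n+2^{l-1}C(S).$$
The set $V$ minimizes $\Phi_l$ when $2^{2l-1}C(V)\le\min_n K_n$. The empty set does so when $2^{2l-1}\min_n h_ns_n\ge\sum_n K_n$, since $R_n^S\ge s_n$ for $n\in S$. Only polynomially many indices $l$ remain. For each of them, solve the linear program
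$$
\begin{aligned}
\min_{0\le z\le1,\ r\ge0}\quad&2^{-l}\sum_nK_n(1-z_n)+2^{l-1}\sum_n\hat h_nr_n\\
\text{s.t.}\quad&E\sum_{k\text{ before }m}r_k\ge z_u(s_u-E\,s_m)\qquad\forall\,u\in V,\ F\subseteq V,
\end{aligned}
$$
where the route starts at $u$, and $m$ is its first later node in $F\cup\{0\}$.

By (2.1), the indicator of any set $S$ is feasible together with $r^S$. So the value of the program is at most $\min_S\Phi_l(S)$. For each $u$, a most violated constraint is found by the optimal stopping recursion $f_k=\min\{z_us_k,\ r_k+\bar f_k\}$. The ellipsoid method therefore solves the program in polynomial time.

Let $S'_l=\{u:z_u\ge1/2\}$ and $a'_n=\min\{s_n,\ 2r_n+\bar a'_n\}$. For $u\in S_l'$, the constraint with $F=\{k:a'_k=s_k\}$ gives
$$2r_u+\bar a'_u=2E\sum_{k\text{ before }m}r_k+E\,s_m\ge s_u .$$
Thus $a'=s$ on $S'_l$. By (3.6), $C(S'_l)\le2\sum\hat h_nr_n$, and so $\Phi_l(S_l')\le2\min_S\Phi_l(S)$. For the other indices, let $S'_l$ be the minimizer identified above.

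Finally, let $\tau_n=2^{l-1}$, where $l$ is the smallest index with $n\notin S'_l$. Then $K_n/\tau_n$ is twice the term that $n$ contributes to the first sum in $\Phi_l(S'_l)$. Also $S_j\subseteq S'_j$ for all $j$. Hence $\Phi(\tau)\le2\sum_l\Phi_l(S'_l)\le4\min\Phi$. □

**Theorem 3.5.** *Under Assumption 1.1, a power-of-two policy of cost $O\big(\rho_*^{-5/4}(L+1)^{1/4}\big)\cdot\mathrm{OPT}$ can be computed in polynomial time. The implied constant is absolute.*

*Proof.* Consider a periodic policy of cost $c$. For the intervals of Lemma 3.3, the two terms of $\Phi$ are at most $10c/\rho_*$ and $64\rho_*^{-3/2}\sqrt{L+1}\,c$. Doubling all intervals halves the first term and doubles the second. Balancing the two bounds gives $\min\Phi=O(\rho_*^{-5/4}(L+1)^{1/4}c)$. Now apply Lemmas 2.1, 3.2 and 3.4. □

## 4 Staggered Distribution Tree

We now show that the exponent $1/4$ is exact. Fix an integer $k\ge2$, and put $\ell=k^2$ and $\zeta=1/(32\ell)$. Let $G$ be the complete $k$-ary distribution tree with levels $1,\ldots,\ell$, where the root is at level $1$. All $\beta_{nm}$ equal $1$. Each leaf has unit external demand, and the other stages have none, so $p_{nm}=1/k$ on every arc.

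For a stage $n$ at level $i$, set
$$s_n=s_{(i)}:=\zeta^{\ell-i},\qquad K_n=\frac{k^{1-i}}{\ell\,s_{(i)}},\qquad h_n=\begin{cases}1&\text{if }i=1\\k^{1-i}/\ell&\text{otherwise.}\end{cases}$$
All utilizations are at least $1/2$. Every stage other than a leaf is a bottleneck, so $L=k^2-1$.

**Lemma 4.1.** *In this system, $\mathrm{OPT}\le2\sqrt{128k}$.*

*Proof.* We stagger the customers of each stage, and make their intervals grow and shrink with that stage's stock. Define positive functions $W_n$ from the root down. For the children of a stage $n'$, put $\lambda=W_{n'}/(1+k^{-2})$. For the root, put $\lambda=1$ and $j=0$. If $n$ is the $j$-th child and lies at level $i$, let
$$\omega(t)=(1-2\zeta)k\,s_{(i)}\int_0^t\frac{dx}{\lambda(x)},\qquad u_j=\mathrm{frac}\Big(\omega+\frac jk\Big)-\frac12,\qquad W_n=\lambda\Big(1+\frac{u_j}k\Big).$$

At any time, the mean of $u_1,\ldots,u_k$ lies in $[-\frac1{2k},\frac1{2k}]$. Hence $\bar W_{n'}\le W_{n'}$. By induction, $0\le\lambda'\le\zeta s_{(i)}$ between jumps. So $W_n$ has slope in $[(1-2\zeta)s_{(i)},\,s_{(i)}]$, and all of its jumps are downward.

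For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Thus the mean of $1/(1+u_j/k)$ over siblings is at most $1+k^{-2}$. At the root, $W\ge1/2$. It follows that, at every time, the mean of $1/\lambda$ over any level is at most $2(1+k^{-2})^{2\ell}<15$.

The function $W_n$ jumps only when its own fractional part, or that of an ancestor, returns to zero. Its long-run jump rate, averaged over level $i$, is therefore at most $15k\sum_{i'\le i}s_{(i')}\le30k\,s_{(i)}$.

To make the slopes exact, let $G_n(t)=\int_0^t(s_{(i)}-W_n'(x))\,dx$, where jumps are ignored, and set
$$Z_n=W_n+\zeta\,\mathrm{frac}(G_n/\zeta)+\zeta(\ell-i).$$
This adds downward jumps at rate at most $2s_{(i)}$, and $Z$ satisfies the hypotheses of Lemma 3.1. The resulting policy has setup cost at most $32k$. The mean of $Z$ over any level is at most its value at the root, which is at most $2$. So the holding cost is at most $4$.

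Replacing $Y(t)$ by $xY(t/x)$ divides the setup cost by $x$ and multiplies the holding cost by $x$. The best choice of $x$ gives the bound. □

**Lemma 4.2.** *In this system, a policy in which each stage uses equal intervals or equal lots costs at least $k/\sqrt{32}$.*

*Proof.* Let $\tau_n$ be the interval of $n$ in the first case, and its run length in the second. In both cases, the starts of $n$ are at least $\tau_n$ apart. Since $\rho_n\ge1/2$, the setup cost is at least $\sigma/2$, where $\sigma=\sum_nK_n/\tau_n$.

Put $B=1/(2\sigma)$, and call $n$ *wide* if $s_n\tau_n\ge B$. The number $\sigma$ is the mean of $1/(s_n\tau_n)$ over a uniformly chosen stage of a uniformly chosen level. By Markov's inequality, the fractions of wide stages in the $\ell$ levels sum to at least $\ell/2$.

Let $\mu_n$ be the infimum of the averages of $Y_n$ over all time windows of length $B/s_n$. If $n$ is wide, such a window has at most one start in its interior. There $Y_n$ consists of at most four linear pieces, each with slope at least $s_n$ in absolute value. So $Y_n$ is within $x$ of its minimum on at most a fraction $4x/B$ of the window. Its average therefore exceeds its minimum by at least $B/8$.

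For any stage $n$ and any such window, start a new window of length $\zeta B/s_n$ at the time of the minimum. This is the window length of the children of $n$. On the new window, $\bar Y_n\le Y_n$, and $Y_n$ exceeds that minimum by at most $\zeta B$. Hence
$$\mu_n\ge\bar\mu_n+\tfrac B8\,1\{n\text{ is wide}\}-\zeta B,$$
where $\bar\mu_n=0$ at a leaf.

Averaging over each level and summing, we find that $\mu$ at the root is at least $\ell B/16-\ell\zeta B\ge\ell B/32$. The total cost is thus at least $\sigma/2+\ell/(64\sigma)\ge k/\sqrt{32}$. □

**Theorem 4.3.** *For each $L=k^2-1$ with $k\ge2$, there is a distribution tree with all utilizations at least $1/2$ on which every policy with equal intervals or equal lots at each stage costs at least $\frac1{128}(L+1)^{1/4}\cdot\mathrm{OPT}$. Consequently, for fixed $\rho_*\le1/2$, over systems that satisfy Assumption 1.1 and have at most $L$ bottlenecks on a path, the worst-case ratio of the best power-of-two policy to OPT is $\Theta((L+1)^{1/4})$.*

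*Proof.* The ratio of the bounds in Lemmas 4.2 and 4.1 is $\sqrt k/128$. For general $L\ge3$, take $k=\lfloor\sqrt{L+1}\rfloor$. For $L<3$, the ratio is at least $1$. The upper bound is Theorem 3.5. □
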